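# Speed limits for gradient players in Cournot games with a unit-elastic demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Cournot games with price $1/Q$, in which a gradient player changes its output by its speed $K_i$ times its size times its marginal profit. We ask whether such a player has a speed limit that depends only on its own cost $C_i$ and guarantees global convergence.

If all firms are gradient players and move in every period, such a limit exists for any number of firms and any smooth convex costs, linear ones included. It suffices that $K_i\,(qC_i'(q))'\le 1/4$ on an invariant range of outputs. The constant cannot be raised above $1$.

If rational, boundedly rational, adaptive and local monopolistic approximation players are admitted, together with delays and pauses, diseconomies of scale become essential. For quadratic costs $c_iq^2$, the exact limit valid for all numbers of firms is $c_iK_i^2\le 32/27$, provided that gradient players start below $1/(2c_iK_i)$. For two firms with costs $c_iq^\alpha$, $\alpha>1$, a limit exists if and only if $\alpha$ is at least the golden ratio.

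## 1 Models

Suppose that $n\ge2$ firms supply a homogeneous good. Firm $i$ produces $q_i(t)$ in period $t$, the total supply is $Q=\sum_i q_i$, and the price is $1/Q$. The cost $C_i$ is convex and continuously differentiable on $[0,\infty)$, with $C_i'(q)>0$ for $q>0$. We also assume that
$$\Gamma_i(q)=qC_i'(q)$$
is continuously differentiable on $[0,\infty)$. All costs $c_iq^\alpha$ with $\alpha\ge1$ qualify. The profit $q_i/Q-C_i(q_i)$ is also the payoff in a Tullock contest.

If a firm produces $q$ and its rivals produce $y$ in total, its marginal revenue is $M(q,y)=y/(q+y)^2$. We write
$$W(q,y)=qM(q,y)\le 1/4 .$$
The equilibrium conditions are $C_i'(q_i)\ge(1-q_i/Q)/Q$, with equality if $q_i>0$. They determine each share $q_i/Q$ as a continuous function of $Q$ that falls from $1$ to $0$, strictly so while it is positive. Hence there is a unique Nash equilibrium $E=(q_1^*,\dots,q_n^*)$, as is well known [15]. Its total supply is denoted by $Q^*$.

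We use the five types of players considered by Li [10].

A *gradient player* [2] with speed $K_i>0$ replaces its output $q$ by
$$T_i(q,y)=q+K_iq\,\big(M(q,y)-C_i'(q)\big)=q+K_i\big(W(q,y)-\Gamma_i(q)\big).$$

For the other types we assume $C_i'(0)=0$. The best response $R_i(y)$ is then the positive solution $z$ of $C_i'(z)=M(z,y)$. A *rational player* applies $R_i$ to the current outputs of its rivals. A *boundedly rational player* [13] applies it to their previous outputs. An *adaptive player* moves only part of the way toward the latter response.

A *local monopolistic approximation* (LMA) player [3] maximizes its profit against the tangent line of the price function. Its new output $S_i(q,y)$ is the positive solution $z$ of
$$C_i'(z)=\frac{y+2q-2z}{(q+y)^2}.$$

**Model 1 (G).** All firms are gradient players:
$$q_i(t+1)=T_i\big(q_i(t),\,Q(t)-q_i(t)\big),\qquad i=1,\dots,n .$$

**Model 2 (H).** The firms are heterogeneous, $C_i'(0)=0$ for all $i$, and
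$$q_i(t+1)=\big(1-L_i(t)\big)q_i(t)+L_i(t)\,F_{i,t}\Big(q_i(t),\sum_{j\ne i}q_j\big(t_{ij}(t)\big)\Big).$$
Here $F_{i,t}$ is any of $R_i,S_i,T_i$. The weights $L_i(t)\in[0,1]$ satisfy $\sum_tL_i(t)=\infty$, and the observation dates satisfy $t_{ij}(t)\le t$ and $t_{ij}(t)\to\infty$. In any period a firm may instead act rationally, which means $F_{i,t}=R_i$, $L_i(t)=1$ and $t_{ij}(t)=t+1$. A trajectory starts from finitely many arbitrary initial states.

Thus Model H allows the firms to pause, to use old information and to switch between mechanisms. It contains Models GR, GB, GL, GA and GG of [10] with quadratic costs.

Fix numbers $b_i$ with $\Gamma_i(b_i)\ge1/4$, so that no best response exceeds $b_i$. Put
$$\Omega=\prod_i(0,b_i],\qquad \Lambda_i=\max_{[0,b_i]}\Gamma_i' .$$
For a linear cost $c_iq$ we have $\Lambda_i=c_i$, however large $b_i$ is. In general $C_i'\le\Lambda_i$ on $[0,b_i]$. If $K_i\Lambda_i\le1$, then $q-K_i\Gamma_i(q)$ is nondecreasing on $[0,b_i]$, and therefore
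$$(1-K_i\Lambda_i)\,q<T_i(q,y)\le b_i\qquad(0<q\le b_i,\ y>0).\tag{1}$$

We call $E$ *globally stable* if all trajectories starting in $\Omega$ stay in $\Omega$ and converge to $E$, and those starting close to $E$ remain uniformly close to it.

## 2 Global Stability

The stability conditions in [10, 11, 18] are local, concern two firms, and involve the costs of both. A gradient player, however, knows neither the costs nor the number of its rivals. We therefore look for a *private speed limit*, that is, a bound on $K_i$ that depends only on firm $i$ and guarantees global stability.

The closest global results concern continuous time [5, 8, 14] or time averages [6]. For discrete partial adjustment toward best responses, Elkind, Ghosh and Goldberg [5] proved convergence with small steps. They also showed that the step must shrink with the number of firms and with the ratio of their costs. The first effect is the instability found by Theocharis [16]. Gradient steps that are not scaled by the size of the firm can be chaotic [4]. To our knowledge, no private speed limit was known for Model G or Model H.

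### 2.1 Model G

Assume $K_i\Lambda_i\le1$ for all $i$, so that $\Omega$ is invariant. A change of the unit of output leaves $K_i\Lambda_i$ unchanged, so in the computations we take $Q^*=1$. Write $a_i=q_i^*$. Then $\sum a_i=1$, $a_i<1$ and $C_i'(a_i)\ge1-a_i$, with equality if $a_i>0$.

Fix a state $q\in\Omega$ with successor $q'$, and put
$$s_i=\frac{q_i}{Q},\quad M_i=\frac{1-s_i}{Q},\quad g_i=M_i-C_i'(q_i),\quad h_i=\frac{q_i}{q_i'},\quad r_i=1-h_i=K_ih_ig_i .$$
Define $\gamma_i$ and $\tau_i$ by
$$\gamma_i=C_i'(q_i)-(1-a_i)=\tau_i\,(1-a_i/q_i),$$
with $\tau_i=0$ if $q_i=a_i$. Convexity gives $\tau_i\ge0$. Since $\Gamma_i(q_i)-\Gamma_i(a_i)=(1-a_i+\tau_i)(q_i-a_i)$ and $C_i'\le\Lambda_i$, we have
$$1-a_i+\tau_i\le\Lambda_i.\tag{2}$$

We start from Volterra's function, familiar from population dynamics:
$$V_0(q)=\sum_i\frac{\Phi(q_i;a_i)}{K_i},\qquad \Phi(q;a)=q-a-a\log\frac qa,\qquad \Phi(q;0)=q.$$
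Its increment $\Delta V_0=V_0(q')-V_0(q)$ can be computed exactly.

**Lemma 1.** *Let $\chi_i=h_i-1-\log h_i\ge0$ and*
$$Z_i=a_iM_i(h_i-Q)^2+(s_i-a_ih_i)^2+\frac{\tau_i}{q_i}(q_i-a_ih_i)^2+a_i\Big(\frac1{K_i}-1-\tau_i\Big)r_i^2 .$$
*Then $\Delta V_0=-\sum_i\,(Z_i+a_i\chi_i/K_i)$.*

*Proof.* We drop the index. The contribution of one firm to $\Delta V_0$ is
$$qg+\frac aK\log h=(q-ah)g-\frac{a\chi}K .$$
From $r/K=hg$ and $MQ=1-s$ we get
$$\Big(\frac1K-1-\tau\Big)r=M(h-Q)-(s-ah)-\frac\tau q(q-ah).$$
Multiplying by $ar$ and substituting in $Z$ gives
$$Z=aM(h-Q)(1-Q)+(s-ah)(s-a)+\gamma(q-ah).$$
Since $g=M(1-Q)+(a-s)-\gamma$ and $q=sQ$,
$$(q-ah)g+Z=M(1-Q)(q-aQ)+(s-a)(s-q)=(1-Q)(s-a).$$
The right side sums to zero over the firms. ∎

**Proposition 1.** *For Model G, the equilibrium is globally stable if $K_i\big(\Lambda_i+q_i^*/Q^{*2}\big)\le1$ for all $i$.*

*Proof.* With $Q^*=1$, the hypothesis and (2) give $1/K_i\ge1+\tau_i$. All terms of $Z_i$ are therefore nonnegative. So $V_0\ge0$ does not increase, and trajectories starting close to $E$ stay close.

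Along a trajectory, $Z_i\to0$ and $a_i\chi_i\to0$. Hence $h_i\to1$ whenever $a_i>0$, and $s_i\to a_i$ for all $i$. As $Q$ is bounded and $a_i<1$, each $M_i$ is bounded away from zero. The first term of $Z_i$, for a firm with $a_i>0$, now gives $Q\to1$. ∎

This limit is not private. With linear costs it reads $K_ic_i\le1-q_i^*/Q^*$, which tends to zero for a firm that dominates the market. We remove this dependence by adding to $V_0$ a term that couples the dominant firm to the total supply.

**Theorem 1.** *For Model G with any $n\ge2$, the equilibrium is globally stable if*
$$K_i\Lambda_i\le 1/4\quad\text{for all } i.$$

*Proof.* If all $a_i\le3/4$, then $a_i\le3(1-a_i)\le3\Lambda_i$, and Proposition 1 applies. So let $a=a_1>3/4$ and $\epsilon=1-a$. Below, $j$ runs over $2,\dots,n$. By (2),
$$a_j\le\frac14,\qquad K_j\le\frac1{4a},\qquad \epsilon+\tau_1\le\frac1{4K_1}.\tag{3}$$
Define
$$V=V_0+2a^2D,\qquad D=\Phi(q_1;a)-\Phi(Q;1).$$
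Jensen's inequality gives $\Phi(Q;1)\le\sum_i\Phi(q_i;a_i)$. Since $2a^2K_j\le1/2$, it follows that $V\ge V_0/2$. Moreover $V(E)=0$.

Write $h=h_1$, $r=r_1$ and $d=h-Q$. We claim that
$$\Delta V\le-\frac13\sum_j(s_j-a_j)^2-\frac a8M_1d^2-\frac{a}{16K_1}r^2.\tag{4}$$
Given (4), trajectories starting close to $E$ stay close. Along any trajectory, $s_i\to a_i$ for all $i$ and $r\to0$. Then $M_1$ is bounded away from zero, so $d\to0$ and $Q=1-r-d\to1$. It remains to prove (4).

*Step 1: the dominant firm.* Let $P=\sum_js_jK_jg_j$. Then $hQ'/Q=1-(1-s_1)r+hP$. Using $\log x\le x-1$ and $-\log h=r+\chi_1$, we get
$$\Delta D=\log\frac{hQ'}{Q}-\epsilon\log h-QP\le\epsilon\chi_1+(s_1-a)r+dP .$$
By (3), $2a^2\epsilon\chi_1\le a\chi_1/K_1$. Since $s_1-a=(s_1-ah)-ar$, completing the square gives
$$2a^2(s_1-a)r-(s_1-ah)^2\le(a^4-2a^3)r^2=(a^2\epsilon^2-a^2)r^2 .$$
We add these estimates to Lemma 1. By (3) and $a\epsilon\le1/4$, the resulting coefficient of $-r^2$ is
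$$a\Big(\frac1{K_1}-\epsilon-\tau_1\Big)-a^2\epsilon^2\ge\frac{11a}{16K_1}.$$
Thus
$$\Delta V\le-aM_1d^2-\frac{11a}{16K_1}r^2-\sum_jZ_j+2a^2dP.\tag{5}$$

*Step 2: the other firms.* By (2) and (3), $1/K_j-1-\tau_j\ge2+3\tau_j$. The Cauchy–Schwarz inequality gives
$$(s_j-a_j)^2\le\Big(1+\frac{a_j}2\Big)\Big[(s_j-a_jh_j)^2+2a_jr_j^2\Big],$$
$$(q_j-a_j)^2\le\Big(q_j+\frac{a_j}3\Big)\Big[\frac{(q_j-a_jh_j)^2}{q_j}+3a_jr_j^2\Big].$$
Hence
$$Z_j\ge\frac89(s_j-a_j)^2+\frac{\tau_j(q_j-a_j)^2}{q_j+a_j/3}.$$

We have $q_j\gamma_j=\tau_j(q_j-a_j)$ and $a_j\gamma_j=(\tau_j-\gamma_j)(q_j-a_j)$. By (2), both $\tau_j$ and
$$\tau_j-\gamma_j=\tau_ja_j/q_j=1-a_j+\tau_j-C_j'(q_j)$$
lie in $[0,\Lambda_j]$. So $|\gamma_j|(q_j+a_j/3)\le|q_j-a_j|/(3K_j)$. As $\tau_j(q_j-a_j)^2=q_j|\gamma_j|\,|q_j-a_j|$, we obtain
$$Z_j\ge\frac89(s_j-a_j)^2+3K_jq_j\gamma_j^2.\tag{6}$$

*Step 3: the coupling term.* We can write
$$g_j=\omega_j\,\frac{1-Q}{Q}+\omega\,(a_j-s_j)-\gamma_j,$$
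where $(\omega_j,\omega)=(1-s_j,1)$ if $Q\le1$, and $(\omega_j,\omega)=(1-a_j,1/Q)$ if $Q>1$. In both cases $0\le\omega_j\le1$ and $\omega^2\le1/Q$. Also $1-Q=d+r$ and $2a^2K_j\le a/2$. With $x^+=\max(x,0)$, the three corresponding parts of $2a^2d\,s_jK_jg_j$ are at most
$$\frac{as_j}{2Q}\big(d^2+(dr)^+\big),\qquad \frac12(s_j-a_j)^2+\frac{as_j}{8Q}d^2,\qquad 2K_jq_j\gamma_j^2+\frac{as_j}{8Q}d^2 ,$$
respectively. The last two bounds use the inequality of arithmetic and geometric means. Since $\sum_js_j/Q=M_1$, (5) and (6) yield
$$\Delta V\le-\frac13\sum_j(s_j-a_j)^2-\frac a4M_1d^2-\frac{11a}{16K_1}r^2+\frac a2M_1(dr)^+.\tag{7}$$

*Step 4: the last term.* Write $M_1=g_1^++m$, where $m=\min\{M_1,C_1'(q_1)\}\le1/(4K_1)$. If $g_1>0$, then $r>0$, and $d<h$ gives $g_1(dr)^+\le g_1hr=r^2/K_1$. Moreover $m|dr|\le md^2/4+mr^2$. Therefore
$$M_1(dr)^+\le\frac14M_1d^2+\frac5{4K_1}r^2 .$$
Substituting this in (7) gives (4). ∎

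For linear costs we obtain the following.

**Proposition 2.** *For Model G with $C_i(q)=c_iq$, every trajectory with positive initial outputs converges to $E$ if $K_ic_i\le1/4$ for all $i$. If $K_1c_1>1$, there is a duopoly with $K_2c_2\le1/4$ in which $E$ is unstable.*

*Proof.* For the first part, choose the $b_i$ above the initial outputs. For the second, set $K_2=0$ for the moment. The Jacobian matrix at $E$ is then triangular, with eigenvalue $1-2K_1c_1c_2/(c_1+c_2)$. This is below $-1$ for large $c_2$, and such an eigenvalue persists for small $K_2>0$. ∎

The best constant in Theorem 1 thus lies between $1/4$ and $1$. We do not determine it.

Among themselves, then, gradient players need no diseconomies of scale. Against other types the situation changes. With linear costs and a rational rival, the multiplier at $E$ is $1-K_1(c_1+c_2)/2$ (compare [10, Theorem 2]), so no speed is safe for all $c_2$.

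### 2.2 Model H

We compare a trajectory with the box spanned by its lower and upper limits. This idea is standard for adaptive learning [12] and asynchronous iterations [1]. A related small-gain approach to Cournot games appears in [9].

For a box $\prod_i[l_i,u_i]\subset\Omega$, put
$$A_i=\sum_{j\ne i}l_j,\qquad B_i=\sum_{j\ne i}u_j,\qquad \rho_i=u_i/l_i .$$
We call $u_i$ *supported* if one of $R_i,S_i,T_i$ takes a value $\ge u_i$ on $[l_i,u_i]\times[A_i,B_i]$. We call $l_i$ supported if one of them takes a value $\le l_i$ there. The box is *self-sustaining* if all its endpoints are supported.

Each of the three maps moves the output in the direction of the marginal profit. So the only self-sustaining point is $E$.

**Lemma 2.** *Suppose that $K_iC_i'(b_i)<1$ and $T_i\le b_i$ on $(0,b_i]\times(0,\infty)$ for all $i$. If every self-sustaining box is a point, then $E$ is globally stable for Model H.*

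*Proof.* We first record the identity
$$(y+2q-2z)(z+y)^2-y(q+y)^2=(q-z)\big(2z^2+y(3z-q)\big).$$
It shows that
$$q\le z\le S_i(q,y)\ \Longrightarrow\ C_i'(z)\le M(z,y).\tag{8}$$
Distinguishing $q\le3z$ from $q>3z$, we also get
$$S_i(q,y)\le z\le q\ \Longrightarrow\ C_i'(z)\ge M(z,y)\ \text{ or }\ C_i'(z)>\frac1{q+y}.\tag{9}$$
By (8), $S_i(q,y)\le\max\{q,R_i(y)\}$. Hence outputs never exceed $b_i$.

Next we bound the outputs from below. Let $Y=\sum b_i$ and $\lambda=\min_i(1-K_iC_i'(b_i))$. Choose $\varepsilon>0$ below all initial outputs, and so small that $C_i'(\varepsilon/\lambda)<\lambda^2/(4Y)$ for all $i$. Let $\varepsilon\le q\le b_i$ and $\varepsilon\le y\le Y-b_i$. Then:

- $R_i(y)\ge\varepsilon$, because $M(\varepsilon,y)\ge1/(4Y)$.
- $S_i(q,y)\ge\varepsilon$, because $(y+2q-2\varepsilon)/(q+y)^2\ge1/(2Y)$.
- $T_i(q,y)\ge\lambda q\ge\varepsilon$ if $q\ge\varepsilon/\lambda$. Otherwise $M(q,y)\ge\lambda^2/(4Y)$, and so $T_i(q,y)\ge q$.

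If a rational player has the smallest output $q$ of a period, then $C_i'(q)=M(q,y)\ge1/(4Y)$, so $q\ge\varepsilon$. By induction, all outputs stay at least $\varepsilon$.

Let $l_i$ and $u_i$ be the lower and upper limits of $q_i(t)$. If $u_i$ were not supported, the values of $F_{i,t}$ would eventually be at most some $u'<u_i$. Then
$$(q_i(t+1)-u')^+\le(1-L_i(t))\,(q_i(t)-u')^+ ,$$
and $\sum_t L_i(t)=\infty$ would give $u_i\le u'$. The same argument applies to $l_i$. So this box is self-sustaining, and the trajectory converges to $E$.

Finally, take the smallest closed box containing all trajectories that start within a small distance $\eta$ of $E$. Each of its endpoints is supported or lies within $\eta$ of $q_i^*$, since otherwise induction on $t$ would give a smaller box. As $\eta\downarrow0$, these boxes decrease to a box containing $E$. Each endpoint of the limit is either supported, by continuity, or equal to $q_i^*$ and then supported at $E$. Hence the limit is $\{E\}$, and trajectories starting close to $E$ stay close. ∎

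In the next two theorems, a firm that never uses $T_i$ can be assigned a speed so small that the hypotheses hold, after enlarging $b_i$ if necessary. The hypotheses on speeds therefore restrict only the firms that use the gradient mechanism.

### 2.3 Model H with Quadratic Costs

We measure a box by its largest ratio $\rho_i$, as in Thompson's metric [17].

**Theorem 2.** *For Model H with any $n\ge2$ and $C_i(q)=c_iq^2$, the equilibrium is globally stable if, for all $i$,*
$$c_iK_i^2\le\frac{32}{27}$$
*and $b_i$ is any number with $91/108\le2c_iK_ib_i<1$.*

Thus all initial outputs below $1/(2c_iK_i)$ are covered. Above this level a gradient step can produce a negative output.

*Proof.* Fix a firm, drop its index, and multiply all outputs by $2cK$. In the new unit $KC'(q)=q$, the speed satisfies $K\le64/27$, and
$$T(q,y)=q-q^2+KW(q,y)\le\frac{1+K}4\le\frac{91}{108}.\tag{10}$$
So Lemma 2 applies.

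Suppose that a self-sustaining box is not a point. Let the fixed firm have the largest ratio $\rho=u/l>1$. Then $B/A\le\rho$.

If $u$ is supported by $R$ or $S$, then (8) gives $T(u,y)\ge u$ for some $y\in[A,B]$. So in all cases $u\le91/108$, and there are $x\in[l,u]$ and $y\in[A,B]$ with
$$KW(x,y)\ge P^2,\qquad P=\sqrt{u-x+x^2}\ge\sqrt{ux}.$$
In particular $C'(u)\le M(x,y)<1/(l+A)$. Hence $C'(l)=C'(u)/\rho<1/(u+B)$, which excludes the second alternative in (9). It follows that $l$ is also supported by $T$. So there are $z\in[l,u]$ and $y'\in[A,B]$ with
$$0<KW(z,y')\le N^2,\qquad N=\sqrt{l-z+z^2}\le\sqrt{lz}.$$

Regard $w=\sqrt{KW}<1$ as a function of $t=q/y$, and put $v=|1-t|/(1+t)$. Then $|d\log w/d\log t|=v/2<1/2$, and
$$w^2(1+v)^2=\frac K4(1-v^2)(1+v)^2\le\frac{27K}{64}\le1 .$$
Therefore
$$\Big|\frac{d\log(1-w)}{d\log t}\Big|=\frac{wv}{2(1-w)}\le\frac12,$$
with equality for at most two values of $t$. The numbers $x/y$ and $z/y'$ differ by a factor of at most $\theta^2$, where $\theta=\sqrt{\rho\max\{x/z,z/x\}}>1$. Integrating the two derivative bounds gives
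$$P<\theta N\qquad\text{and}\qquad 1-N<\theta(1-P).\tag{11}$$
We show that these cannot both hold.

If $x\ge z$, then $P^2/N^2\ge ux/(lz)=\theta^2$, contrary to (11). So let $x<z$, in which case $\theta^2=uz/(lx)$. Put
$$P_0=\sqrt{z-x+x^2},\qquad N_0=\sqrt{x-z+z^2}\ge N .$$

Suppose that $x+z\le1$. Then $x^2P_0^2-z^2N_0^2=(z-x)(x^2+z^2)(1-x-z)\ge0$. Hence
$$\frac{P^2}{uz}\ge\frac{P_0^2}{z^2}\ge\frac{N_0^2}{x^2}\ge\frac{N^2}{lx},$$
and the first inequality in (11) fails.

Suppose that $x+z>1$. Then $1/2<z\le91/108$, so $z-z^2>1/8$. For a constant $k>0$, the derivative of $\sqrt\xi\,(1-\sqrt{\xi-k})$ has the sign of
$$\nu(1-\nu)-\xi=\nu-2\nu^2-k,\qquad \nu=\sqrt{\xi-k}.$$
This is nonpositive if $\xi\ge1/4$ or $k\ge1/8$. Taking $k=x-x^2$ on $[z,u]$ and $k=z-z^2$ on $[l,x]$, we get
$$\sqrt{uz}\,(1-P)\le z(1-P_0),\qquad x(1-N_0)\le\sqrt{lx}\,(1-N).$$
Now $z^2P_0^2-x^2N_0^2=(z-x)(x^2+z^2)$. Since $P_0^2+N_0^2=x^2+z^2$, the Cauchy–Schwarz inequality gives $zP_0+xN_0\le x^2+z^2$. Hence $zP_0-xN_0\ge z-x$, that is, $z(1-P_0)\le x(1-N_0)$. Altogether $\theta(1-P)\le1-N$, and the second inequality in (11) fails. ∎

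The constant is the best possible.

**Proposition 3.** *For Model H, let $C_1(q)=c_1q^2$ and $c_1K_1^2>32/27$. Suppose that firm 1 is a gradient player that observes its rivals with one extra period of delay. Then, for all large $n$, there are $n-1$ boundedly rational rivals with quadratic costs for which $E$ is unstable.*

*Proof.* Give the rivals a common cost such that $q_1^*=3Q^*/4$. Then $2c_1q_1^{*2}=3/16$, so
$$\kappa=2c_1K_1q_1^*=\sqrt{3c_1K_1^2/8}>2/3 .$$
Let the rivals have equal outputs, and let $\xi$ and $\eta$ be the relative deviations of firm 1 and of a rival from $E$. At share $s$, the elasticity of a best response is $(2s-1)/(2s+1)$. As $n\to\infty$, the linearized system therefore tends to
$$\xi(t+1)=\Big(1-\frac{5\kappa}2\Big)\xi(t)+\frac\kappa2\,\eta(t-1),\qquad \eta(t+1)=-\frac34\,\xi(t)-\frac14\,\eta(t).$$
Its characteristic polynomial is $\lambda(\lambda-1+5\kappa/2)(\lambda+1/4)+3\kappa/8$. The value at $\lambda=-1$ is $9\kappa/4-3/2>0$. So for large $n$ there is an eigenvalue below $-1$. ∎

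The local stability of the five duopolies was studied in [10]. Theorem 2 gives a global statement for all of them.

**Proposition 4.** *For Models GR, GB, GL, GA and GG of [10] with quadratic costs, suppose that each gradient player satisfies $c_iK_i^2\le32/27$. Then every trajectory whose outputs remain positive converges to $E$. Positive initial outputs remain positive if each gradient player starts below $1/(2c_iK_i)$.*

*Proof.* By (10), a gradient player satisfies $2c_iK_iq_i\le91/108$ after one step. Both assertions now follow from Theorem 2. ∎

We do not claim that $32/27$ is optimal for these five models, which have only two firms and no extra delay. Proposition 4 is nevertheless a global form of the stabilizing effect of diseconomies of scale found by Fisher [7]. Against a rational rival, a gradient player has a private speed limit under quadratic costs and none under linear costs.

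### 2.4 Model H with Two Firms

It remains to ask how strong the diseconomies must be. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi-1=1/\varphi$.

**Theorem 3.** *For Model H with $n=2$, suppose that $\Gamma_i(q)/q^\varphi$ is nondecreasing for both firms, as it is for $C_i(q)=c_iq^\alpha$ with $\alpha\ge\varphi$. Then the equilibrium is globally stable if $K_i\Lambda_i\le1/4$ for both firms.*

*Proof.* By (1), Lemma 2 applies. Take a self-sustaining box. We first derive two facts about either firm, omitting its index. We use that $qW(q,y)$ increases with $q$.

*(a) Either $C'(l)\ge M(l,y)$ for some $y\in[A,B]$, or $C'(l)>1/(u+B)$.*

If $l$ is supported by $R$ or $S$, this follows from the definition of $R$ or from (9). Suppose that $T(q,y)\le l\le q$ but $W(l,y)>\Gamma(l)$. Then
$$KW(q,y)>K\Gamma(l)\,\frac lq\ge K\Gamma(l)-\frac{q-l}4\ge K\Gamma(q)-\frac{q-l}2 .$$
This gives $T(q,y)>l$, a contradiction.

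*(b) We have $\Gamma(u)\le1/4$. Moreover, either $C'(u)\le M(u,y)$ for some $y\in[A,B]$, or $u>B>4l\,\Gamma(u)$.*

If $u$ is supported by $R$ or $S$, this follows from the definition of $R$ or from (8). Let $T(q,y)\ge u\ge q$. Then $u\le u-K\Gamma(u)+K/4$, so $\Gamma(u)\le1/4$.

Suppose that $W(u,\cdot)<\Gamma(u)$ on $[A,B]$. Then $T(q,y)>T(u,y)$, so $q<u$ and
$$K\big(W(q,y)-W(u,y)\big)>\tfrac34(u-q).$$
This forces $y<u$. Since $W(u,u)=1/4$, we have $u\notin[A,B]$, and hence $u>B$. From $W(u,y)\ge qW(q,y)/u$ we also get $KW(q,y)>3u/4$. Thus
$$\frac Bl>W(q,y)>3u\,\Gamma'(u)\ge3\varphi\,\Gamma(u)>4\,\Gamma(u),$$
which proves (b).

Now number the firms so that $u_1\ge u_2$.

For firm 2 we have $u\le B$, so $C'(u)\le M(u,y)$ for some $y\in[A,B]$. Suppose that $\rho_2>1$. The elasticity of $M$ in $y$ lies between $-1$ and $1$. In the first case of (a) we therefore have, for some $y'\in[A,B]$,
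$$\frac{C'(u)}{C'(l)}<\frac{M(l,y)}{M(l,y')}\le\frac BA .$$
In the second case $C'(u)/C'(l)<(u+B)/(u+A)\le B/A$. Since $C'(u)/C'(l)\ge\rho_2^{1/\varphi}$ and $B/A=\rho_1$,
$$\rho_2>1\ \Longrightarrow\ \rho_2<\rho_1^\varphi.\tag{12}$$

For firm 1 we have $u\ge B$. Suppose that $\rho_1>1$. Then $C'(l)<C'(u)\le1/(4u)$, which excludes the second case of (a). In the first case it forces $y<l$, because otherwise $M(l,y)\ge1/(4u)$. Hence $A<l$ and
$$\Gamma(u)\ge\rho_1^\varphi\,\Gamma(l)\ge\rho_1^\varphi\,W(l,A)>\rho_1^\varphi\,\frac A{4l}.$$
If $B>4l\,\Gamma(u)$, this gives $B/A>\rho_1^\varphi$. Otherwise (b) gives $W(u,B)\ge\Gamma(u)\ge\rho_1^\varphi W(l,A)$. On $(0,1]$ the function $t/(1+t)^2$ increases, with elasticity below one. So $B/u\ge\rho_1^\varphi A/l$, and again $B/A>\rho_1^\varphi$. Therefore
$$\rho_1>1\ \Longrightarrow\ \rho_2>\rho_1^\varphi.\tag{13}$$

Together, (12) and (13) force $\rho_1=\rho_2=1$. ∎

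Below the golden ratio, no positive speed is safe against all rivals.

**Proposition 5.** *For Model H with $n=2$, let $C_i(q)=c_iq^\alpha$ with $1<\alpha<\varphi$. Fix $c_1>0$ and any speed with $0<K_1\Lambda_1\le1/4$, however small. For all large $c_2$ there is a trajectory in $\Omega$ that does not converge. Along it, firm 1 takes a gradient step in every period, and firm 2 is a boundedly rational player with pauses of bounded length.*

*Proof.* Write $\Gamma_2(q)=(q/\varepsilon)^\alpha/4$, so that $\varepsilon\to0$ as $c_2\to\infty$. There are constants $k_1,k_2,k_3>0$, independent of $\varepsilon$, with the following properties.

1. If $y\in[\varepsilon/2,\varepsilon]$, then $R_2(y)\in[k_1\varepsilon,\varepsilon]$. This follows by scaling.
2. If $q\in[3\varepsilon/8,\varepsilon]$ and $y\in[k_1\varepsilon,\varepsilon]$, then $T_1(q,y)\ge K_1W(q,y)\ge k_2$. This holds because $W$ depends only on $q/y$.
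3. If $y\ge k_2$, then $R_2(y)\le k_3\varepsilon^{\alpha/(\alpha-1)}$. This holds because $C_2'(R_2(y))\le1/k_2$.

Call $q_2$ *low* if $q_2\le k_3\varepsilon^{\alpha/(\alpha-1)}$. If $q_2$ is low and $q_1\ge\varepsilon/2$, then
$$W(q_1,q_2)\le q_2/q_1\le2k_3\,\varepsilon^{1/(\alpha-1)}.$$
The condition $\alpha<\varphi$ means $1/(\alpha-1)>\alpha$. So for small $\varepsilon$ the right side is at most $\Gamma_1(\varepsilon/2)/2$, and
$$\tfrac34q_1\le T_1(q_1,q_2)\le q_1-\tfrac12K_1\Gamma_1(\varepsilon/2).\tag{14}$$

Start with $q_1\in[\varepsilon/2,\varepsilon]$ and $q_2$ low. In the first period firm 2 responds, and by property 1 and (14) the state enters the range of property 2. In the second period firm 2 pauses, and $q_1$ jumps to at least $k_2$. In the third period firm 2 responds and becomes low again, while $q_1\ge3k_2/4>\varepsilon$.

Firm 2 now pauses. By (14), $q_1$ returns to $[\varepsilon/2,\varepsilon]$ within a bounded number of periods. Repeating this schedule gives $\liminf q_1(t)\le\varepsilon<k_2\le\limsup q_1(t)$. ∎
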